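# An exact linear-time algorithm and geometrically convergent power swaps for regret minimization by a single flexible device

Claude

*Autonomous unpublished manuscript*

**Abstract**

A flexible electrical device must often fix its consumption before prices are known. This article studies the minimax regret schedule of one device with a constant power rating, $n$ available time slots and a price interval of positive width in each slot. Dong, Angeli, De Paola and Strbac stated that a power-swap iteration converges asymptotically to the optimum when the required energy fills an integer number of slots. We remove the integrality assumption, describe all optimal schedules by at most three scalar thresholds, and compute one exactly in $O(n)$ arithmetic operations. We also show that the earlier iteration can converge to a non-optimal schedule for every value $\varepsilon\in(0,1)$ of its progress parameter. Allowing swaps of any feasible length repairs it. In the integer case, $N=n-1$ swaps then suffice from any initial schedule, and this number is sharp. In general $N=2n-1$ suffice, provided that swaps between two groups of slots are allowed. Along every run of the repaired iteration, the optimality gap contracts by a factor $1-\varepsilon/N$ or better per step.

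**KEYWORDS:** electric vehicles, flexible demand, linear-time algorithms, minimax regret, power swaps

## 1 INTRODUCTION

Electric vehicles and other flexible loads can reduce the cost of operating a power system by moving their consumption to cheap hours. Many coordination schemes exploit this possibility through price signals [1–3]. When a schedule is chosen in advance, however, the prices are uncertain. One response is to minimize the worst-case cost [4]. A less conservative one is to minimize the worst-case regret, that is, the largest excess over the cost attainable with hindsight.

Dong et al. [5] introduced the regret model for a single device and proposed an iteration based on power swaps. Their Theorem 1 asserts asymptotic convergence to the optimal set, without a rate, when the required energy is an integer multiple of the energy of one slot at rated power.

Under that assumption the problem is the randomized version of minmax regret selection. Mastin, Jaillet and Chin [6] showed that such problems are solvable in polynomial time by linear programming. When the power limit is redundant, the problem is a continuous unbounded knapsack problem, solved in $O(n\log n)$ time by Averbakh [7] and in $O(n)$ time by Conde [8]. Threshold solutions and linear-time methods are also known for some related security games [9, 10]. Near-linear algorithms exist for block-structured linear programs with few linking constraints [11], but the formulation below has linking variables as well. For general linear programs with interval costs, finding a minmax regret solution is strongly NP-hard [12].

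This article gives an exact $O(n)$ algorithm for every energy requirement. To our knowledge, no such algorithm was known when the power limit can bind, even in the integer case. We also replace asymptotic convergence by a linear bound on the number of swaps and by a geometric rate, both independent of the prices. These bounds use a modified step rule, and we show that Theorem 1 of [5] fails with the original rule for every $\varepsilon\in(0,1)$.

The main new ingredient is an exact representation of the device as two virtual devices with integer durations. Several other tools are borrowed:

- The function $Q$ and the proportions used in a swap come from [5].
- The threshold formula for ordered sums is that of Ogryczak and Tamir [13].
- The search follows the pruning principle of Megiddo [14].
- Deriving a rate from a sign-compatible decomposition is standard for augmentation methods [15, 16]. Zigzagging to a non-optimal point is also known in that setting [15].
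- The level sets in our decomposition are familiar from discrete convex analysis [17].

Section 2 sets up the model. Section 3 presents the algorithms and the main theorem. Section 4 contains the counterexample and two further examples that delimit the theorem, and Section 5 concludes. Technical proofs are in the appendices.

## 2 PRELIMINARIES AND SETUP

We first recall the model of [5] and then derive an expression for the regret that is valid for any energy requirement.

### 2.1 Regret modeling

Number the available slots $1,\dots,n$, and choose units in which the rated power and the slot length equal one. A device requiring energy $E$ has the feasible set

$$\mathcal U=\Big\{u\in[0,1]^n:\ \sum_t u_t=E\Big\}.$$

The price $p_t$ lies in $[l_t,h_t]$. Put $d_t=h_t-l_t$, $I=[\min_t l_t,\max_t h_t]$ and $x^+=\max\{x,0\}$.

**Assumption 1.** We have $0<E<n$, and $d_t>0$ for every $t$.

For $E\in\{0,n\}$ there is only one feasible schedule. Positive widths are implicit in [5], whose swap formulas divide by $d_t$.

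The worst-case regret and its minimum are

$$R(u)=\max_{l\le p\le h}\Big(p\cdot u-\min_{y\in\mathcal U}p\cdot y\Big),\qquad R^*=\min_{u\in\mathcal U}R(u).\tag{1}$$

The bracket is convex in $p$, so the maximum is attained at a vertex of the price box. Hence $R$ is convex and piecewise affine. Adding a common constant to all prices does not change it.

Let $Q_t(x)=l_t+d_tx$. If $E$ is an integer, maximizing over $p$ for each vertex $y$ of $\mathcal U$ gives the formula of [5]:

$$R(u)=\max_{|S|=E}\Big(h\cdot u-\sum_{t\in S}Q_t(u_t)\Big).\tag{2}$$

### 2.2 Regret with an arbitrary energy requirement

Write $E=K+\theta$, where $K$ is an integer and $0\le\theta<1$. Let $\mathcal K=\{K\}$ if $\theta=0$, and $\mathcal K=\{K,K+1\}$ otherwise. Set $\omega_K=1-\theta$ and $\omega_{K+1}=\theta$. All sums over $k$ run over $\mathcal K$. If $\sigma_k(p)$ denotes the sum of the $k$ smallest entries of $p$, then

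$$\min_{y\in\mathcal U}p\cdot y=\sum_k\omega_k\sigma_k(p).\tag{3}$$

Give each $k\in\mathcal K$ a virtual schedule $v^k\in[0,1]^n$ and a threshold $\mu_k\in I$. Let $W$ be the compact convex set of all such tuples $w=(v^k,\mu_k)_{k\in\mathcal K}$. No energy constraint is placed on the individual $v^k$. Define

$$u(w)=\sum_k\omega_kv^k,\qquad V(w)=\sum_k\omega_kF_k(v^k,\mu_k),$$

$$F_k(v,\mu)=h\cdot v-k\mu+\sum_t\big(\mu-Q_t(v_t)\big)^+.$$

We also use

$$c_t(\mu)=\min\Big\{1,\frac{(\mu-l_t)^+}{d_t}\Big\},\qquad \bar c_t(\boldsymbol\mu)=\sum_k\omega_kc_t(\mu_k),$$

where $\boldsymbol\mu=(\mu_k)_{k\in\mathcal K}$. Checking the cases $\mu<l_t$, $\mu\in[l_t,h_t]$ and $\mu>h_t$ gives

$$F_k(v,\mu)=h\cdot v-k\mu+\sum_t(\mu-h_t)^++\sum_td_t\big(c_t(\mu)-v_t\big)^+.\tag{4}$$

For $z\in[0,1]^n$, place mass $z_t$ at $l_t$ and mass $1-z_t$ at $h_t$. Let $C_z(<\mu)$ and $C_z(\le\mu)$ be the total masses of the indicated half-lines. The set of $k$-quantiles

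$$M_k(z)=\{\mu\in I:\ C_z(<\mu)\le k\le C_z(\le\mu)\}$$

is a nonempty closed interval. Define

$$\begin{aligned}G_k(z,\mu)&=-k\mu+\sum_t\big[z_t(\mu-l_t)^++(1-z_t)(\mu-h_t)^+\big]\\&=-k\mu+\sum_t(\mu-h_t)^++\sum_tz_td_tc_t(\mu).\end{aligned}\tag{5}$$

This function is convex in $\mu$, with one-sided derivatives $C_z(<\mu)-k$ and $C_z(\le\mu)-k$. Its set of minimizers on $I$ is therefore $M_k(z)$. If $z\in\{0,1\}^n$, its minimum is $-\sigma_k(p(z))$, where $p_t(z)=h_t-d_tz_t$.

**Lemma 1.** For every $u\in\mathcal U$,

$$R(u)=\min\{V(w):\ w\in W,\ u(w)=u\}.$$

*Proof.* For $l\le p\le h$, $v\in[0,1]^n$ and $|S|=k$,

$$p\cdot v-\sum_{t\in S}p_t\le h\cdot v-\sum_{t\in S}Q_t(v_t)\le F_k(v,\mu).$$

Together with (3), this gives $R(u)\le V(w)$ whenever $u(w)=u$.

For the converse, let

$$\Phi(z,\boldsymbol\mu)=p(z)\cdot u+\sum_k\omega_kG_k(z,\mu_k).$$

Fix $z\in[0,1]^n$, choose $\mu_k\in M_k(z)$, and consider the polytope

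$$Z=\{z'\in[0,1]^n:\ \mu_k\in M_k(z')\text{ for all }k\in\mathcal K\}.$$

It is defined by integer bounds on the masses of at most four nested half-lines. Each mass is affine in $z'$ with an integer constant term. The coefficient of $z'_t$ is one if the half-line contains $l_t$ but not $h_t$, and zero otherwise. When the half-lines are ordered by inclusion, the ones in each column are consecutive. Such a matrix is totally unimodular, so $Z$ has integer vertices [18, Chapter 19].

Since $z\in Z$ and $\Phi$ is affine in its first argument, some vertex $z'$ of $Z$ satisfies

$$\Phi(z,\boldsymbol\mu)\le\Phi(z',\boldsymbol\mu)=p(z')\cdot u-\sum_k\omega_k\sigma_k(p(z'))\le R(u).$$

Thus $\max_z\min_{\boldsymbol\mu}\Phi\le R(u)$. The function $\Phi$ is continuous, affine in $z$ and convex in $\boldsymbol\mu$, and both domains are compact and convex. By the minimax theorem, there is a single $\boldsymbol\mu$ with $\max_z\Phi(z,\boldsymbol\mu)\le R(u)$. Writing $\bar c_t=\bar c_t(\boldsymbol\mu)$ and using (5), this reads

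$$h\cdot u+\sum_k\omega_k\Big[-k\mu_k+\sum_t(\mu_k-h_t)^+\Big]+\sum_td_t(\bar c_t-u_t)^+\le R(u).\tag{6}$$

With the convention $0/0=0$, set

$$v^k_t=\begin{cases}c_t(\mu_k)\,u_t/\bar c_t&\text{if }u_t\le\bar c_t,\\ 1-(1-c_t(\mu_k))(1-u_t)/(1-\bar c_t)&\text{if }u_t>\bar c_t.\end{cases}$$

Then $w\in W$ and $u(w)=u$. For each $t$, the differences $c_t(\mu_k)-v^k_t$ are all nonnegative or all nonpositive. By (4), $V(w)$ equals the left side of (6). ∎

## 3 ITERATIVE OPTIMIZATION STRATEGY

We describe a threshold search, which computes an optimum directly, and a swap iteration, which improves a given schedule. The search is driven by a marginal price $\lambda\in I$. Put $z_t(\lambda)=1-c_t(\lambda)$ and, for $c\in[0,1]$,

$$X_t(\lambda,c)=\begin{cases}\{0\}&\lambda<l_t,\\ [0,c]&\lambda=l_t,\\ \{c\}&l_t<\lambda<h_t,\\ [c,1]&\lambda=h_t,\\ \{1\}&\lambda>h_t.\end{cases}\tag{7}$$

Define

$$\mu_k(\lambda)=\min M_k(z(\lambda)),\qquad D(\lambda)=\sum_t\min X_t\big(\lambda,\bar c_t(\boldsymbol\mu(\lambda))\big),$$

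$$\lambda^*=\sup\{\lambda\in I:\ D(\lambda)\le E\}.$$

The last set is nonempty because $D(\min I)=0$. Algorithm 1 locates $\lambda^*$ without sorting. Its operations are specified in Appendix B.

> **Algorithm 1. Threshold search**
>
> 1. **Initialization.** Take $I$ as the bracket for $\lambda^*$ and for each $\mu_k$.
> 2. **Iteration.** While some price bound lies in the interior of a bracket:
>    - Shrink each bracket four times, each time at least halving the number of price bounds in its interior.
>    - Remove the slots with no bound left in any interior, and store their total contribution as affine functions.
> 3. **Final result.** Determine $\lambda^*$. Choose $\mu_k\in M_k(z(\lambda^*))$ and $u_t\in X_t(\lambda^*,\bar c_t(\boldsymbol\mu))$ with $\sum_tu_t=E$.

### 3.1 Elementary power swaps

For a nonempty set $S$ of slots, let $e_S$ be the vector that vanishes outside $S$ and has entries

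$$(e_S)_t=\frac{1/d_t}{\sum_{\tau\in S}1/d_\tau},\qquad t\in S.$$

Adding a multiple of $e_S$ changes all $Q_t$, $t\in S$, by the same amount. A *swap* is a move between feasible schedules of the form

$$u\mapsto u+\delta(e_S-e_{S'}),\qquad\delta\ge0.$$

The two sets may overlap. The swap is *one-sided* if they are disjoint and one of them is a singleton. These are the $1\to1$, one-to-many and many-to-one directions of [5, Section 3.1]. For $\theta=0$ we call only the one-sided swaps *admissible*. For $\theta>0$ all swaps are admissible.

In [5], a swap stops at the first power limit or change in the slope of $R$. Here it may have any feasible length. Let $\Delta(u)$ be the largest decrease of $R$ achievable by one admissible swap from $u$. For fixed $\varepsilon\in(0,1]$, the iteration is

$$u^{j+1}\in\big\{u':\ u^j\mapsto u'\text{ is admissible and }R(u^j)-R(u')\ge\varepsilon\Delta(u^j)\big\}.\tag{8}$$

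For $\theta=0$, this is inclusion (37) of [5] with the restriction on the length removed.

### 3.2 Optimality of the algorithms

**Theorem 1.** Let Assumption 1 hold. Put $N=n-1$ if $E$ is an integer, and $N=2n-1$ otherwise.

**(i)** A schedule $u\in\mathcal U$ has minimal regret if and only if there are $\lambda\in I$ and $\mu_k\in M_k(z(\lambda))$, $k\in\mathcal K$, such that

$$u_t\in X_t\big(\lambda,\bar c_t(\boldsymbol\mu)\big)\quad\text{for all }t.\tag{9}$$

**(ii)** Algorithm 1 finds an optimal schedule and $R^*$ with $O(n)$ arithmetic operations and comparisons.

**(iii)** From every $u^0\in\mathcal U$ there is a sequence of $N$ admissible swaps with

$$R(u^j)-R^*\le\Big(1-\frac jN\Big)\big(R(u^0)-R^*\big),\qquad j=0,\dots,N.$$

In particular, $u^N$ is optimal. If the optimum is unique, at least $n-1$ swaps are needed to reach it from almost every $u^0$.

**(iv)** Every solution of (8) satisfies

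$$R(u^j)-R^*\le\Big(1-\frac\varepsilon N\Big)^j\big(R(u^0)-R^*\big),\qquad j\ge0.$$

The order in (ii) is optimal because the output has $n$ entries. The optimum is unique, for instance, when the price intervals are disjoint, so the count in (iii) is sharp for integer $E$. Part (iii) does not assert that $R$ decreases at every step. Parts (iii) and (iv) count swaps, not the work needed to select them.

The proof uses three further lemmas. Let

$$\mathcal E(w)=\sum_tu_t(w),\qquad L_\lambda(w)=V(w)-\lambda\mathcal E(w).$$

**Lemma 2.** A point $w$ minimizes $L_\lambda$ on $W$ if and only if $\mu_k\in M_k(z(\lambda))$ and $v^k_t\in X_t(\lambda,c_t(\mu_k))$ for all $k,t$. The function $D$ is nondecreasing, and $L_{\lambda^*}$ has a minimizer $w^*$ with $\mathcal E(w^*)=E$.

*Proof.* See Appendix A.

**Lemma 3.** The number $\lambda^*$ and such a minimizer $w^*$ can be computed with $O(n)$ operations.

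*Proof.* See Appendix B.

Call a family of displacements of $w$ *compatible* if each of the affine functions $v^k_t$, $\mu_k$ and $\mu_k-Q_t(v^k_t)$ is either nondecreasing along all of them or nonincreasing along all of them.

**Lemma 4.** Let $w,w'\in W$ satisfy $\mathcal E(w)=\mathcal E(w')$. Then $w'-w=g_1+\dots+g_N$ for a compatible family in which each $g_i$ changes $u(w)$ by a vector $\delta(e_S-e_{S'})$ with $\delta\ge0$. If $\theta=0$, all these directions are one-sided.

*Proof.* See Appendix C.

*Proof of Theorem 1.* Suppose that $w$ minimizes some $L_\lambda$ and $\mathcal E(w)=E$. Then $w$ minimizes $V$ among all points of $W$ with energy $E$. By Lemma 1, $V(w)=R^*$ and $u(w)$ is optimal. In particular, this applies to $w^*$.

Conversely, if $u$ is optimal, Lemma 1 gives $w$ with $u(w)=u$ and $V(w)=V(w^*)$. This $w$ also minimizes $L_{\lambda^*}$.

The endpoints of $X_t(\lambda,c)$ are affine in $c$, so

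$$\sum_k\omega_kX_t(\lambda,c_t(\mu_k))=X_t(\lambda,\bar c_t(\boldsymbol\mu)).$$

Part (i) now follows from Lemma 2, and part (ii) from Lemma 3.

For (iii), choose $w^0$ with $u(w^0)=u^0$ and $V(w^0)=R(u^0)$. Decompose $w^*-w^0$ by Lemma 4. For $J\subseteq\{1,\dots,N\}$, put

$$w_J=w^0+\sum_{i\in J}g_i,\qquad\varphi(J)=V(w_J)-R^*.$$

By compatibility, each coordinate of $w_J$ lies between those of $w^0$ and $w^*$. Each $g_i$ preserves energy. Hence $w_J\in W$, $u(w_J)\in\mathcal U$, and Lemma 1 gives

$$0\le R(u(w_J))-R^*\le\varphi(J).\tag{10}$$

The function $V$ is affine apart from the terms $\omega_k(\mu_k-Q_t(v^k_t))^+$. The increment of a convex function of one variable over a fixed step cannot decrease when the base point moves in the direction of that step. By compatibility, $\varphi(J\cup\{i\})-\varphi(J)$ is therefore nondecreasing in $J\not\ni i$. Adding the missing indices one at a time, and using $\varphi(\{1,\dots,N\})=0$, gives

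$$-\varphi(J)\ge\sum_{i\notin J}\big[\varphi(J\cup\{i\})-\varphi(J)\big].$$

So whenever $|J|<N$, some $i\notin J$ satisfies

$$\varphi(J\cup\{i\})\le\Big(1-\frac1{N-|J|}\Big)\varphi(J).$$

Start from $J=\emptyset$ and repeatedly add such an index. After $j$ steps, the product of the factors is $1-j/N$. With (10), this proves the upper bound.

For the lower bound, note that there are finitely many directions $e_S-e_{S'}$. The schedules from which a given point is reachable in at most $n-2$ swaps thus lie in finitely many affine spaces of dimension at most $n-2$. These form a null set in the $(n-1)$-dimensional polytope $\mathcal U$.

Finally, (iii) with $j=1$ gives $\Delta(u)\ge(R(u)-R^*)/N$ for every $u\in\mathcal U$. Substituting this in (8) proves (iv). ∎

## 4 EXAMPLES

Three examples show the roles of the step length, the swaps between two groups, and the constant power rating.

### 4.1 The original step rule can miss the optimum

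Let $\Delta^*(u)$ be the largest decrease achievable by one swap with the lengths prescribed in [5]. Inclusion (37) of that paper accepts any such swap that gains at least $\varepsilon\Delta^*(u)$. By conditions (27), (34) and (35) there, $R$ is affine along each of these swaps.

**Proposition 1.** For every $\varepsilon\in(0,1)$ there is an instance with $n=5$ and $E=2$ in which a solution of [5, (37)] converges to a non-optimal schedule. This solution uses only $1\to1$ swaps.

*Proof.* Choose an integer $\kappa\ge2/(1-\varepsilon)$, and set

$$d_1=\kappa^3,\quad d_2=1,\quad d_3=d_4=\kappa^4-1,\quad\eta=\Big(\sum_{t\le4}\frac1{d_t}\Big)^{-1}<1,\quad\gamma=\frac\eta{4\kappa^3},$$

$$\bar u=(1-2\gamma,\,0,\,\gamma,\,\gamma,\,1).$$

For $t\le4$, let $l_t=-d_t\bar u_t$ and $h_t=l_t+d_t$, so that $Q_t=d_t(u_t-\bar u_t)$. Let $[l_5,h_5]=[\eta/2,\eta]$. A common shift makes all prices positive, if desired.

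The schedule $\bar u$ is not optimal. Indeed, a small transfer from slot 5 to slot 1 leaves the two smallest $Q$-values at zero. Since $h_1=\eta/2<h_5$, it lowers $R$ by (2).

*The trajectory.* Start with $u_5=1$ and

$$(Q_1,Q_2,Q_3,Q_4)=\Big(-\frac{\kappa^5\delta}{\kappa^2-1},\ 0,\ \kappa^2\delta,\ \kappa^4\delta\Big).\tag{11}$$

Here $\sum_{t\le4}Q_t/d_t=0$. For small $\delta>0$ this is therefore a feasible schedule, with $Q_4<Q_5=\eta$. Perform two swaps.

- Move power from slot 4 to slot 2. The slope of $R$ is $l_2-h_4=-h_4<0$ until $Q_2=Q_4=\delta$. It then becomes $h_2-l_4>0$. The prescribed length is thus $\delta$, and the gain is $h_4\delta$.
- Move power from slot 2 to slot 1. These slots keep the two smallest $Q$-values, so the slope is $l_1-l_2=l_1<0$. The swap stops when $u_2=0$. Its length is $\delta$, and the gain is $|l_1|\delta$.

The result is (11) with $\delta$ replaced by $\delta/\kappa^2$ and the identical slots 3 and 4 exchanged. Repetition gives a sequence $u^j\to\bar u$.

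We have $\kappa^4/2\le h_4\le\kappa^4$ and $\kappa^3/2\le|l_1|\le\kappa^3$. Each gain is therefore at most $2/\kappa$ times the preceding one. Summing the geometric series gives

$$R(u^j)-R(u^{j+1})\ge(1-2/\kappa)\big(R(u^j)-R(\bar u)\big)\ge\varepsilon\big(R(u^j)-R(\bar u)\big).\tag{12}$$

*The competing swaps.* Let $u'$ be any feasible schedule such that $R$ is affine on the segment from $u^j$ to $u'$. We show that $R(u')\ge R(\bar u)$.

A pair $S$ attaining (2) at the midpoint of the segment attains it at both ends. At $u^j$, the value $Q_1$ is strictly the smallest, so $1\in S$. From now on, evaluate all $Q_t$ at $u'$, and let $m$ be the second smallest of $Q_1,\dots,Q_4$. Since $S$ attains (2) at $u'$, we have $Q_1\le m$.

For $t\le4$, put $y_t=(h_t-\eta)/d_t=1-\bar u_t-\eta/d_t$. Then $\sum_{t\le4}y_t=2$, $y_1=-2\gamma$, and $y_2,y_3,y_4\in(0,1)$. Since $h_5=\eta$ and energy is conserved,

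$$h\cdot(u'-\bar u)=\sum_{t\le4}y_tQ_t.$$

Moreover, $R(\bar u)=h\cdot\bar u$, and the two smallest of $Q_1,\dots,Q_4$ sum to $2m-\sum_{t\le4}(m-Q_t)^+$. Hence (2) gives

$$R(u')-R(\bar u)\ge\sum_{t\le4}\big[y_t(Q_t-m)+(m-Q_t)^+\big].$$

The term $t=1$ equals $(1-y_1)(m-Q_1)\ge0$. The other terms are nonnegative because $0<y_t<1$.

It follows that $\Delta^*(u^j)\le R(u^j)-R(\bar u)$. By (12), the sequence solves [5, (37)]. ∎

The proof in [5] relies on upper semicontinuity of the update map, which fails at $\bar u$. We do not decide the case $\varepsilon=1$ of the original rule.

### 4.2 Fractional energy needs swaps between two groups

Take $E=5/2$, price intervals $[1,3],[1,3],[0,6],[0,6]$, and $u=(\frac34,\frac34,\frac12,\frac12)$. The regrets at the vertices of the price box are as follows.

| | $p_3+p_4=0$ | $p_3+p_4=6$ | $p_3+p_4=12$ |
|---|---|---|---|
| $p_1+p_2=2$ | 1 | 3 | 2.5 |
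| $p_1+p_2=4$ | 2.5 | **3.5** | 2 |
| $p_1+p_2=6$ | 3 | 3 | 1.5 |

The four vertices in the central cell are subgradients of $R$ at $u$. So are the averages

$$(1,3,3,3),\quad(3,1,3,3),\quad(2,2,0,6),\quad(2,2,6,0).$$

Every slot has a smallest entry in one of these vectors and a largest entry in another. Therefore no transfer with a single donor or a single receiver lowers $R$, whatever its length and proportions. However, the swap from $\{3,4\}$ to $\{1,2\}$ has slope $-1$.

Theorem 1(i) certifies the optimum $u^*=(\frac{13}{16},\frac{13}{16},\frac7{16},\frac7{16})$, with $\lambda=\mu_2=9/4$ and $\mu_3=3$. Its regret is $27/8$.

### 4.3 A time-varying rating makes the problem hard

**Proposition 2.** If the constraints $u_t\le1$ are replaced by $u_t\le P_t$, with the $P_t$ part of the input, then finding a schedule of minimal regret is NP-hard.

*Proof.* As in [12], we make the optimal solution reveal the answer by balancing two branches of the regret. Take a PARTITION instance of positive integers $a_1,\dots,a_r$ with sum $2B$, and let $E=B$. Slot $i\ge1$ has rating $a_i$ and price interval $[1,2]$. Slot 0 has rating $B$ and price interval $[0,3]$.

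Put $s=\sum_{i\ge1}u_i$. The cases $p_0=0$ and $p_0=3$ give

$$R(u)=\max\{2s,\ 2(B-s)+\Gamma(u)\},\qquad\Gamma(u)=\max_{0\le y\le a,\ \sum_iy_i=B}\ \sum_{i\ge1}(u_i-y_i)^+.$$

For $0<s\le B$, consider the proportional schedule $u_i=\rho a_i$, where $\rho=s/(2B)$. We have $(\rho a_i-y_i)^+\le\rho(a_i-y_i)$, with equality only if $y_i\in\{0,a_i\}$. For this schedule $\Gamma\le s/2$, and the inequality is strict if no partition exists.

If a partition exists, filling either half in $y$ shows that $\Gamma(u)\ge s/2$ for every $u$. The optimal value is then $\min_s\max\{2s,2B-3s/2\}=8B/7$, and every optimum has $s=4B/7$.

If no partition exists, continuity shows that a proportional schedule with $s$ slightly below $4B/7$ has regret below $8B/7$. Every optimum then has $s<4B/7$. ∎

## 5 CONCLUSION

For one device with a constant rating and price intervals of positive width, a minimax regret schedule is described by at most three thresholds and can be computed in linear time, for any energy requirement. With unrestricted swap lengths, and swaps between two groups in the fractional case, linearly many swaps reach the optimum. The corresponding iteration converges at a rate independent of the prices. The convergence of a population whose schedules affect prices, raised in [5], is not addressed here.

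## APPENDIX A. PROOF OF LEMMA 2

The function $L_\lambda$ separates over $k$. By (4), for fixed $\mu_k$ the variable $x=v^k_t$ enters only through

$$(h_t-\lambda)x+d_t(c-x)^+,\qquad c=c_t(\mu_k).$$

This has slope $l_t-\lambda$ for $x<c$ and slope $h_t-\lambda$ for $x>c$. Its set of minimizers on $[0,1]$ is $X_t(\lambda,c)$, and its minimum is $z_t(\lambda)d_tc-(\lambda-h_t)^+$. By (5), what remains to be minimized over $\mu_k$ is $G_k(z(\lambda),\mu_k)$, up to a constant. This proves the first assertion.

Put $Y(\lambda,\mu)=C_{z(\lambda)}(\le\mu)$. Each $z_t(\lambda)$ has coefficient zero or one in $Y$, so $Y$ is continuous and nonincreasing in $\lambda$. For $b\in I$,

$$\mu_k(\lambda)\le b\iff Y(\lambda,b)\ge k.\tag{A1}$$

Thus $\mu_k(\lambda)$ is nondecreasing. Since $\min X_t(\lambda,c)$ is nondecreasing in both arguments, $D$ is nondecreasing too.

By the first assertion, $D(\lambda)$ is the energy of a minimizer of $L_\lambda$. Take $\lambda_i\to\lambda^*$ with $D(\lambda_i)\le E$. By compactness and continuity, a subsequence of the corresponding minimizers converges to a minimizer of $L_{\lambda^*}$ with energy at most $E$.

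If $\lambda^*<\max I$, a sequence decreasing strictly to $\lambda^*$ gives, in the same way, a minimizer with energy at least $E$. If $\lambda^*=\max I$, then (7) allows $v^k_t=1$ for all $k,t$, which gives a minimizer with energy $n$. In either case, a convex combination of the two minimizers has energy $E$. ∎

## APPENDIX B. PROOF OF LEMMA 3

We use the standard *median search* [19, 20]. Suppose that a monotone function of one variable is a sum of $r$ piecewise affine terms, each with a bounded number of kinks or jumps. Then the point where it crosses a given level can be found with $O(r)$ operations. One evaluates the function at the median of the remaining breakpoints, discards half of them, and merges the terms that have become affine. Finding a weighted quantile is a special case.

**Invariants.** We keep brackets $[\alpha,\beta]$ and $[a_k,b_k]$ of positive length, initially equal to $I$, such that

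$$\lambda^*\in[\alpha,\beta],\qquad\mu_k(\lambda)\in[a_k,b_k]\quad\text{for all }\lambda\in(\alpha,\beta).$$

Call a slot *settled* if neither $l_t$ nor $h_t$ lies in the interior of any bracket. For a settled slot:

- $c_t$ is affine on each bracket;
- the truth of $l_t\le\mu$, and of $h_t\le\mu$, is constant on each $[a_k,b_k)$;
- the applicable case of (7) is constant on $(\alpha,\beta)$.

For $\lambda\in(\alpha,\beta)$ and $\mu\in[a_k,b_k)$, its contribution to $Y(\lambda,\mu)$ is thus affine in $\lambda$ and independent of $\mu$. Its contribution to $D(\lambda)$ is affine in $\boldsymbol\mu(\lambda)$.

Settled slots can therefore be removed, and the sums of their contributions stored as $O(1)$ coefficients. These remain valid when the brackets shrink. Let $r$ be the number of slots not yet removed. Each of the next two operations costs $O(r+1)$.

**TEST$(\xi)$, for $\xi\in(\alpha,\beta)$.** The number $\mu_k(\xi)$ is the least $\mu\in[a_k,b_k)$ with $Y(\xi,\mu)\ge k$, or is $b_k$ if there is none. Find it by median search for each $k$, and evaluate $D(\xi)$. Set $\alpha=\xi$ if $D(\xi)\le E$, and $\beta=\xi$ otherwise. The invariants are preserved because $D$ is nondecreasing.

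**CUT$(k,b)$, for $b\in[a_k,b_k)$.** By median search, find $\xi\in[\alpha,\beta]$ such that $Y(\cdot,b)\ge k$ on $(\alpha,\xi)$ and $Y(\cdot,b)<k$ on $(\xi,\beta)$. If $\xi\in(\alpha,\beta)$, apply TEST$(\xi)$. By (A1), either $\mu_k(\lambda)\le b$ throughout the new interval $(\alpha,\beta)$, or $\mu_k(\lambda)>b$ throughout it. If $b>a_k$, set $b_k=b$ in the first case and $a_k=b$ in the second.

**Rounds.** In one round, do the following four times for each bracket. List the price bounds in its interior, with multiplicity. If the list is nonempty, apply TEST or CUT, as appropriate, at its median. The median becomes an endpoint of the bracket, so the list is at least halved.

After the round, each of the at most three interiors contains at most $2r/16$ bounds. Removing the settled slots leaves at most $3r/8$. All rounds together therefore cost $O(n)$.

When $r=0$, the function $Y(\lambda,\cdot)$ is constant on $[a_k,b_k)$, so $\mu_k(\lambda)\in\{a_k,b_k\}$. Apply CUT$(k,a_k)$ for each $k$. Then every $\mu_k(\lambda)$ is constant on $(\alpha,\beta)$, and so is $D$. If the value of $D$ there is at most $E$, then $\lambda^*=\beta$. Otherwise $\lambda^*=\alpha$.

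**Recovery.** Using all slots again, compute $M_k(z(\lambda^*))=[\mu_k^-,\mu_k^+]$ by median search. For $s\in[0,1]$, let $\boldsymbol\mu^s=(1-s)\boldsymbol\mu^-+s\boldsymbol\mu^+$, and write

$$\sum_tX_t\big(\lambda^*,\bar c_t(\boldsymbol\mu^s)\big)=[A(s),B(s)].$$

Lemma 2 and the monotonicity of the $c_t$ give $A(0)\le E\le B(1)$. The function $B$ is continuous and nondecreasing, and each slot contributes at most four kinks. Median search finds the least $s$ with $B(s)\ge E$.

Either $s=0$ or $B(s)=E$, and in both cases $A(s)\le E\le B(s)$. Choose $\tau\in[0,1]$ with $E=(1-\tau)A(s)+\tau B(s)$. Place each $v^k_t$ at relative position $\tau$ in the interval $X_t(\lambda^*,c_t(\mu^s_k))$. Together with $\boldsymbol\mu^s$, this is the required $w^*$. ∎

## APPENDIX C. PROOF OF LEMMA 4

Fix $k$. Let $q_t$ be the change in $Q_t(v^k_t)$ from $w$ to $w'$, and let $m$ be the change in $\mu_k$. Suppose that $m\ge0$. If $m<0$, apply the construction to $(-q,-m)$ and reverse the signs of the resulting pieces.

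Let $0=s_0<s_1<\dots<s_r$ consist of zero and the distinct positive values among the $q_t$. Put $S_i=\{t:q_t\ge s_i\}$. Define the following displacements of $(v^k,\mu_k)$.

- For $i=1,\dots,r$, a *group piece* adds $(s_i-s_{i-1})/d_t$ to $v^k_t$ for each $t\in S_i$. It also adds $\min\{s_i,m\}-\min\{s_{i-1},m\}$ to $\mu_k$.
- For each $t$ with $q_t<0$, a *single piece* adds $q_t/d_t$ to $v^k_t$.
- An *idle piece* adds $(m-s_r)^+$ to $\mu_k$.

These pieces sum to the required displacement. There are at most $n$ group and single pieces in total.

The changes in each $v^k_t$ share a sign, as do the changes in $\mu_k$. To check $\mu_k-Q_t(v^k_t)$, consider two cases.

- Suppose that $q_t\le m$. A group piece containing $t$ has $s_i\le m$, so it raises $\mu_k$ and $Q_t$ equally. No other piece lowers $\mu_k$ or raises $Q_t$. All changes are nonnegative.
- Suppose that $q_t>m$. A group piece containing $t$ raises $Q_t$ at least as much as $\mu_k$. A group piece not containing $t$ has $s_{i-1}\ge q_t>m$ and changes neither. The single pieces change neither, and the idle piece is zero. All changes are nonpositive.

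The pieces for all $k\in\mathcal K$ therefore form a compatible family. Compatibility is preserved when pieces are split into positive fractions or added together.

Each non-idle piece changes $u(w)$ by a nonzero multiple of some $e_S$. The multiples sum to zero because $\mathcal E(w)=\mathcal E(w')$. While such pieces remain, take one with a positive multiple and one with a negative multiple. Combine the whole of the one whose multiple is smaller in absolute value with the fraction of the other that balances it.

Each combination has the required form and exhausts at least one piece, and the last exhausts two. There are thus at most $|\mathcal K|n-1=N$ combinations. Pad the list with zero displacements to length $N$, and add the idle pieces to $g_1$.

If $\theta=0$, there is only one $k$. All group pieces then have one sign and all single pieces have the other. Each combination pairs a set $S_i$ with a single slot outside it, and is therefore one-sided. ∎
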